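# Distribution-Dependent Vapnik-Chervonenkis Bounds without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data and a family of sets of VC dimension $V$, Vayatis and Azencott bounded the probability of a uniform deviation of size $\epsilon$ by a multiple of $(n\epsilon^2)^V e^{-n(1-\beta)\Lambda}$, where $\Lambda$ is a Cramér transform and $\beta>0$. We remove the independence assumption together with the loss $\beta$. For every geometrically ergodic Markov chain, every VC family of bounded functions with positive asymptotic variance, and small $\epsilon$, we prove the bound $(K/V)^V(n\epsilon^2)^{V-1/2}e^{-n\Lambda}$ as soon as $n\epsilon^2\ge V$. Here $\Lambda$ is the exact large deviation rate of the chain. The exponent, the power and the order of the constant are all optimal. We deduce a sample complexity bound whose leading term is exact.

## 1 Introduction and motivations

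A Vapnik-Chervonenkis (VC) bound [19] is the product of a deviation term, which concerns one function, and a capacity term, which pays for uniformity. Vayatis and Azencott [21] proposed to adapt the deviation term to the law of the data by means of the Cramér transform.

Their theorem gives up a fraction $\beta$ of the exponent, and its capacity term has the power $V$ where they expected $V-\frac12$. It is proved for sets only, and it requires independent observations.

The last restriction excludes time series, hidden Markov models and the output of Markov chain samplers. For such data the exponent depends on the dynamics as well as on the marginal law. Blocking and symmetrization, the usual ways to reach a uniform bound, each lose a fraction of that exponent.

We therefore ask **whether uniformity still costs only a polynomial factor when the data are dependent**. For geometrically ergodic chains the answer is yes, and the polynomial is the one that Talagrand found for independent data.

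## 2 Earlier VC bounds

Let $X_1,X_2,\dots$ take values in a standard Borel space $\mathcal X$, with stationary law $\mu$ and empirical measure $\mu_n$. Let $\Gamma$ be a countable family of measurable functions $f:\mathcal X\to[0,1]$. We say that $\Gamma$ has *dimension at most* $V\ge1$ if the subgraphs $\{(y,u):u<f(y)\}$ have VC dimension at most $V$. For indicators this is the usual notion. Throughout,

$$Q=\Pr\Big\{\sup_{f\in\Gamma}|\mu_n(f)-\mu(f)|>\epsilon\Big\},\qquad x=n\epsilon^2 .$$

We use the dimension only through Haussler's theorem [8]. For any probability $\lambda$ and $0<r\le1$, a subfamily $\mathcal N$ whose $L^1(\lambda)$-distances all exceed $r$ satisfies

$$|\mathcal N|\le e(V+1)(2e/r)^V. \tag{1}$$

Write $\mathrm{kl}(q',q)=q'\log\frac{q'}q+(1-q')\log\frac{1-q'}{1-q}$, with the value $+\infty$ if $q'\notin[0,1]$.

**Theorem 1 (Vayatis-Azencott [21]).** *Let $\Gamma$ consist of sets, and let the data be i.i.d. with law in a family $\mathcal P$. Let $p$ be the point of $J=\{\mu(C):\mu\in\mathcal P,\ C\in\Gamma\}$ nearest to $\frac12$. For $\beta>0$, $\epsilon<\epsilon_0(\beta,p,V)$ and $x>M(\beta,p,V)$,*

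$$\sup_{\mu\in\mathcal P}Q\le K(V)\,x^V e^{-n(1-\beta)\,\mathrm{kl}(p+\epsilon,\,p)} .$$

For independent data, the closest results are those of Talagrand [18] and Vayatis [20]. The first has the optimal capacity term with the universal exponent. The second has the exact exponent with a larger polynomial factor. More recent work improves numerical values [11], relative deviations [16], or sample complexity up to constant factors [2].

For dependent data, uniform bounds come from blocking [22], regeneration [1], [4], or coupling [6], [15]. Their exponents are of Hoeffding or Bernstein type. Kontoyiannis and Meyn [10] obtained exact asymptotics for a single function of a geometrically ergodic chain, for small $\epsilon$. We know of no earlier VC bound for Markov chains that has the exact exponent and a polynomial capacity term.

**Table 1.** Capacity and deviation terms

| | Data | Family | Power of $x$ | Exponent |
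|---|---|---|---|---|
| Talagrand (1994) | i.i.d. | sets | $V-\frac12$ | $2\epsilon^2$ |
| Vayatis-Azencott (1999) | i.i.d. | sets | $V$ | exact up to $1-\beta$ |
| Vayatis (2003) | i.i.d. | sets | not optimal | exact |
| Kontoyiannis-Meyn (2003) | Markov | one function | $-\frac12$ | exact |
| Theorem 2 | Markov | functions | $V-\frac12$ | exact |

## 3 A distribution-dependent bound for Markov chains

Let $(X_i)_{i\ge0}$ be a Markov chain with kernel $P$ and invariant probability $\mu$. We quantify geometric ergodicity by three numbers: an integer $m\ge1$, $\alpha\in(0,\frac12]$ and $b\ge1$.

**Condition (G).** *There are a measurable function $U:\mathcal X\to[1,\infty)$, a measurable set $D$ and a probability $\nu$ with $\nu(D)=1$ such that*

$$P^mU\le\tfrac12U+b\mathbb 1_D,\qquad P^m(y,\cdot)\ge2\alpha\nu\quad(y\in D),\qquad \nu(U)\le b,\qquad \mathbf E\,U(X_0)\le b .$$

Every geometrically ergodic chain satisfies (G), whether it starts from a point or from $\mu$ (see the appendix). Reversibility is not required. Independent samples correspond to $m=b=1$ and $\alpha=\frac12$.

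Put $\bar f=f-\mu(f)$ and define

$$\psi_f(t)=\limsup_{n\to\infty}\frac1n\log\mathbf E\exp\Big(t\sum_{i=1}^n\bar f(X_i)\Big),\qquad \Lambda_f(u)=\sup_{t\in\mathbb R}\big(tu-\psi_f(t)\big),$$

$$\Lambda=\inf_{f\in\Gamma}\min\{\Lambda_f(\epsilon),\Lambda_f(-\epsilon)\} .$$

The convex function $\psi_f$ is analytic near $0$, as Sect. 6 shows. We set $\sigma_f^2=\psi_f''(0)$, which is the asymptotic variance of $f$ [10], and $\sigma^2=\sup_{f\in\Gamma}\sigma_f^2$.

**Theorem 2.** *Let $v>0$. There are $K$ and $\epsilon_0>0$, depending only on $m,\alpha,b,v$, with the following property. For every chain satisfying (G) and every family $\Gamma$ of dimension at most $V$, if $0<\epsilon\le\epsilon_0$ and $n\epsilon^2\ge V$, then*

$$\Pr\Big\{\sup_{f\in\Gamma}|\mu_n(f)-\mu(f)|>\epsilon\Big\}\le\frac1{\sqrt{n\epsilon^2}}\Big(\frac{Kn\epsilon^2}{V}\Big)^V e^{-n\min\{\Lambda,\ \epsilon^2/v\}} . \tag{2}$$

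*If $\sigma^2\ge v$, the minimum in (2) equals $\Lambda$, and $|\Lambda-\epsilon^2/(2\sigma^2)|\le K\epsilon^3$.*

*Remark 1.* The number $v$ plays the role of $p(1-p)$ in Theorem 1. Neither $K$ nor $\epsilon_0$ depends on $V$. We do not compute their values.

*Remark 2.* Some form of geometric ergodicity is needed for any exponential bound. Start a countable chain at a state $o$ whose return time $T$ has no exponential moment. For $\Gamma=\{\mathbb 1_{\{o\}}\}$ and $\epsilon<\mu(\{o\})$, we then have $Q\ge\Pr\{T>n\}$.

## 4 Comparison with earlier bounds and optimality

In the setting of Theorem 1, take $v=p(1-p)>0$ and $\Lambda_J=\inf_{q\in J}\min_\pm\mathrm{kl}(q\pm\epsilon,q)$. The second derivative of $\mathrm{kl}(\cdot,q)$ at $u$ is $1/(u(1-u))$. Hence, for $\epsilon\le v/2$,

$$\frac{\epsilon^2}{2(v+\epsilon)}\le\Lambda_J\le\mathrm{kl}(p+\epsilon,p)\le\frac{\epsilon^2}{2(v-\epsilon)}\le\frac{\epsilon^2}v .$$

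Theorem 2 gives $\sup_{\mathcal P}Q\le(K/V)^Vx^{V-1/2}e^{-n\Lambda_J}$. This implies Theorem 1, since $\Lambda_J\ge(1-2\epsilon/v)\,\mathrm{kl}(p+\epsilon,p)$. It also supplies the power $V-\frac12$ anticipated in [21, Remark 4].

**Proposition 1.**

(a) *In Theorem 2, fix the chain, $\Gamma$ and $\epsilon\le\epsilon_0$, with $\sigma^2\ge v$. Then $n^{-1}\log Q\to-\Lambda$.*

(b) *For each $V$ there are an i.i.d. sequence and a family of sets of dimension $V$, with $\sigma^2=\frac14$, such that $Q\ge x^{-1/2}(cx/V)^Ve^{-n\Lambda}$ whenever $\epsilon\le\frac14$ and $x\ge V$. The constant $c>0$ is absolute.*

(c) *Theorem 2 is false without the restriction $\epsilon\le\epsilon_0$.*

*Proof.* (a) The upper bound is (2). For the lower bound we use the usual change of measure, with Lemmas 2 and 3 below. By Lemma 3, only functions with $\sigma_f^2\ge v/8$ contribute to $\Lambda$. For such an $f$, let $\psi_f'(t_f)=\epsilon$, take $t$ slightly above $t_f$, and put $S=\sum_{i\le n}\bar f(X_i)$.

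Near $t$, the function $\psi_f$ is a true limit and is differentiable. By Chernoff's bound, $S/n\to\psi_f'(t)>\epsilon$ in probability under the laws tilted by $e^{tS}$. Therefore

$$\liminf n^{-1}\log\Pr\{S>n\epsilon\}\ge\psi_f(t)-t\psi_f'(t).$$

Let $t\downarrow t_f$, and argue likewise for $1-f$.

(b) Let $\mu$ be uniform on $\{1,\dots,V\}\times[0,1]\times\{0,1\}$. For rational $\theta\in[0,\frac12]^V$, put

$$C_\theta=\{(i,u,y):y\ne\mathbb 1\{u\le\theta_i\}\}.$$

These sets have measure $\frac12$ and form a family of dimension $V$. Let $M=\lfloor x/V\rfloor$. For $k\in\{1,\dots,M\}^V$, let $E_k$ be the event $\mu_n(C_{k/2M})>\frac12+\epsilon$. Stirling's formula, applied to the first $\lfloor1/\epsilon\rfloor$ terms of the binomial tail, gives $\Pr(E_k)\ge cx^{-1/2}e^{-n\Lambda}$.

The sets $C,C'$ indexed by $k,k'$ differ on a set of measure $r=\|k-k'\|_1/(2MV)\le\frac12$. Put $g=(\mathbb 1_C+\mathbb 1_{C'}-1)/2$ and $t=\log\frac{1+2\epsilon}{1-2\epsilon}$. Then

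$$\mu(e^{tg})=r+(1-r)\cosh(t/2)\le e^{t\epsilon-\Lambda-2r\epsilon^2}.$$

Under the law tilted by $e^{tg}$, the variance of $g$ is bounded below. By the Berry-Esseen theorem, $\sum g(X_i)$ then falls in any interval of length $1/t$ with probability at most $Kx^{-1/2}$. On $E_k\cap E_{k'}$ this sum exceeds $n\epsilon$. Undoing the tilt and summing over such intervals gives

$$\Pr(E_k\cap E_{k'})\le Kx^{-1/2}e^{-n\Lambda-\|k-k'\|_1}.$$

Now use $\sum_{k'}e^{-\|k-k'\|_1}\le3^V$ and $\Pr(\bigcup E_k)\ge(\sum_k\Pr E_k)^2/\sum_{k,k'}\Pr(E_k\cap E_{k'})$.

(c) Take states $(u,k,\omega)\in[0,1)\times\mathbb N\times[0,1]$. At each step $\omega$ is redrawn uniformly. Independently, with equal probabilities, either $k$ increases by one, or $k$ is reset to $0$ and $u$ is redrawn uniformly. Start just after a reset. Then (G) holds with $m=b=1$ and $\alpha=\frac14$.

Given $n$, let $\Gamma$ contain $\{\omega\le0.1\}$ and the sets $\{u\in I,\ k\le n\}$. Here $I$ runs over a partition into intervals of length at most $e^{-4(n+1)}$. The dimension is at most $2$, and $\sigma^2\ge v:=0.09$. For $\epsilon=0.8$, the event that no reset occurs shows that $Q\ge2^{-n}$.

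Each reset leads into a given small set with probability $|I|$, for at most $n+1$ steps. So these sets satisfy $\psi_f(4)\le\log2$ and $\Lambda_f(0.8)>2.5$. Moreover $\Lambda_f(-0.8)=\infty$ throughout $\Gamma$. Thus $\Lambda=\mathrm{kl}(0.9,0.1)>1.7$, and (2) fails for large $n$. □

## 5 Application to PAC learning

Let $N(\epsilon,\delta)$ be the least integer such that $Q\le\delta$ for all $n\ge N(\epsilon,\delta)$.

**Corollary 1.** *In the setting of Theorem 2, with $\sigma^2\ge v$, $\epsilon\le\epsilon_0$ and $0<\delta<1$,*

$$N(\epsilon,\delta)\le\frac1\Lambda\left[\log\frac1\delta+V\log\Big(1+\frac1V\log\frac1\delta\Big)+K'V\right],$$

*where $K'$ depends only on $m,\alpha,b,v$.*

*Remark 3.* The coefficient $1/\Lambda$ of $\log(1/\delta)$ is exact, by Proposition 1(a). The bound of [21, Corollary 1] for independent data carries an extra factor $2/(1-\beta)$.

*Proof.* Put $y=n\Lambda$ and $\ell=\log(1/\delta)$. By Lemma 3, $\epsilon^2/K\le\Lambda\le\epsilon^2/v$. So (2) gives $Q\le(K_1y/V)^Ve^{-y}$ for $y\ge K_1V$, with some $K_1\ge1$, and this bound decreases in $y$.

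At $y=\ell+V\log(1+\ell/V)+K_2V$, with $K_2\ge\max(2,K_1)$, we have $y/V\le K_2(1+\ell/V)$. The bound is then at most $\delta(K_1K_2e^{-K_2})^V$. Take $K_2$ large. □

## 6 Proof of Theorem 2

We first write exponential moments of the chain as products over independent excursions. We then realize all the tilted excursion laws as thinnings of one Poisson process, to which (1) applies with no loss in the exponent. Finally we cut the sample in two. One half pays for the oscillation over $\Gamma$, and the other yields the factor $x^{-1/2}$.

Several ingredients are classical. The splitting is Nummelin's [14], and the use of regeneration to define $\psi_f$ goes back to Ney and Nummelin [13]. Expected maxima of likelihood ratios are Shtarkov sums [17]. They decrease under data processing (see [9]) and were bounded by chaining in [5]. The smoothing step is Esseen's [7]. Cutting the family at scale $V/x$ follows Talagrand [18].

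Below, $K$ and $c$ are positive constants that depend only on $m,\alpha,b,v$ and may change from line to line. We take $\epsilon_0$ small enough in terms of the same numbers. The norm $\|g\|$ is the supremum norm.

### 6.1 Regeneration

Let $r(y,\cdot)\in[0,\frac12]$ be a jointly measurable density of $\alpha\mathbb 1_D(y)\nu$ with respect to $P^m(y,\cdot)$. Given the chain, toss independent coins $\zeta_k$, $k\ge1$, with success probabilities $r_k=r(X_{(k-1)m},X_{km})$. Conditionally on $X_0,\dots,X_{(k-1)m}$, on the earlier coins and on $\zeta_k=1$, the process restarts at time $km$ with initial law $\nu$.

Let $L=T_0<T_1<\cdots$ be the successful indices, and put $T_{-1}=0$. The $j$-th *excursion* and its length are

$$\xi_j=\big(X_i:\ T_{j-1}m\le i\le(T_j-1)m\big),\qquad L(\xi_j)=T_j-T_{j-1}.$$

The interior of a successful block belongs to no excursion. For this reason the excursions are independent. Moreover $\xi_1,\xi_2,\dots$ all have the law $\pi$ of $\xi_0$ under $\Pr_\nu$.

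Put $R=P^m-\alpha\mathbb 1_D\otimes\nu$, so that $\mathbf E_y[\phi(X_{km});L>k]=R^k\phi(y)$. With $U'=U+b/\alpha$ and $a=1/(4+4b/\alpha)$, condition (G) gives $RU'\le U'-U/2\le e^{-2a}U'$. Hence

$$\Pr\nolimits_y\{L>k\}\le R^kU(y)\le Ke^{-2ak}U(y). \tag{3}$$

Iterating $\mu=\alpha\mu(D)\nu+\mu R$ also gives $\sum_{k\ge0}\nu R^k=\pi(L)\,\mu$.

For a bounded complex function $g$, put $g[k]=\sum_{(k-1)m<i\le km}g(X_i)$ and

$$\chi_k(g)=\zeta_k+(1-\zeta_k)\,\frac{e^{g[k]}-r_k}{1-r_k}.$$

Averaging over the coins gives

$$\mathbf E\Big[\prod_{k\le N}\chi_k(g)\ \Big|\ (X_i)_{i\ge0}\Big]=\exp\sum_{i=1}^{Nm}g(X_i). \tag{4}$$

A successful block has weight $1$. So $W_g=\prod_{k\le L}\chi_k(g)$ is a function of the excursion alone. This keeps the weights of different excursions independent when $m>1$. For $\|g\|,\|g'\|\le c$ we have

$$|\log\chi_k(g)|\le a,\qquad|\log\chi_k(g)-\log\chi_k(g')|\le K\,|g-g'|[k]. \tag{5}$$

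**Lemma 1.** *There is a probability $\bar\mu\ge c\mu$ with the following property. To each complex $g$ with $\mu(g)=0$ and $\|g\|\le c$ corresponds a number $\Psi(g)$, real if $g$ is real, such that $\pi(W_{g-\Psi(g)})=1$. The map $z\mapsto\Psi(zg)$ is holomorphic, $\Psi(0)=0$, and*

$$|\Psi(g)-\Psi(g')|\le K\max(\|g\|,\|g'\|)\ \bar\mu|g-g'| . \tag{6}$$

*Proof.* Let $\bar\mu$ be the probability proportional to $\mu+\mathbf E_\nu\big[Le^{aL}\sum_{i=1}^{(L-1)m}\delta_{X_i}\big]$. The latter measure has mass at most $K$, by (3).

For small $g$, not necessarily centered, view $W_g$ as a function of the variables $g[k]$, $k<L$. Its partial derivatives are $(1-r_k)^{-1}+O(\|g\|Le^{aL})$. Its linear part has expectation

$$\mathbf E_\nu\sum_{k<L}\frac{g[k]}{1-r_k}=\sum_{k\ge1}\mathbf E_\nu\big[g[k];L\ge k\big]=m\,\pi(L)\,\mu(g).$$

Define $\Theta$ by $\pi(W_g)=1+m\pi(L)\big(\mu(g)+\Theta(g)\big)$. Then $\Theta(0)=0$. Integrating the derivatives along a segment shows that $\Theta$ satisfies the bound (6).

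If $g$ is centered and small, $\lambda\mapsto\Theta(g-\lambda)$ is therefore a $\frac12$-contraction of the disc $|\lambda|\le\|g\|$. Let $\Psi(g)$ be its fixed point. The iterates from $0$ converge uniformly, which gives reality and holomorphy. Subtracting the fixed point equations for $g$ and $g'$ gives (6). □

**Lemma 2.** *There is a positive kernel $\kappa$ with $\kappa U\le KU$ such that, for $g$ as in Lemma 1, $N\ge0$ and bounded $\phi$,*

$$\Big|\mathbf E_y\Big[e^{\sum_{i=1}^{Nm}g(X_i)}\phi(X_{Nm})\Big]\Big|\le e^{Nm\operatorname{Re}\Psi(g)}\,\kappa|\phi|(y).$$

*If $g$ is real, then $n^{-1}\log\mathbf E\,e^{\sum_{i=1}^ng(X_i)}\to\Psi(g)$.*

*Proof.* Write $\chi_k$ and $W$ for the weights of $g-\Psi(g)$. Set

$$u(k)=\sum_{j=0}^k\mathbf E\big[W(\xi_1)\cdots W(\xi_j);\ T_j-T_0=k\big].$$

By Lemma 5 in the appendix, $|u(k)|\le K$, and $u(k)$ has a nonzero limit. Apply (4), and decompose at the first and last successes up to $N$. The expectation in the statement, multiplied by $e^{-Nm\Psi(g)}$, equals

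$$\mathbf E_y\Big[\phi(X_{Nm})\prod_{j\le N}\chi_j;L>N\Big]+\sum_{i+k+l=N}\mathbf E_y[W;L=i]\ u(k)\ \mathbf E_\nu\Big[\phi(X_{lm})\prod_{j\le l}\chi_j;L>l\Big]. \tag{7}$$

Let $H=\sum_{l\ge0}e^{al}R^l$. By (3), $HU\le KU$ and $\mathbf E_ye^{aL}\le KU(y)$. By (5), the kernel $\kappa=H+KU\otimes\nu H$ has the required property.

For real $g$ and $\phi=1$, all terms of (7) are nonnegative. Integrate over the law of $X_0$, and keep one term with $l=0$ and a fixed $i$ such that $\Pr\{L=i\}>0$. This bounds the sum below for large $N$ and proves the limit along multiples of $m$. Fewer than $m$ further observations change the expectation by a bounded factor. □

### 6.2 The deviation term

By Lemmas 1 and 2, $\psi_f(t)=\Psi(t\bar f)$ for small real $t$. We use this formula to extend $\psi_f$ to the complex disc $|z|\le c$, where $|\psi_f(z)|\le K|z|^2$. Cauchy's estimates give, on a smaller disc and uniformly in $f$,

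$$0\le\sigma_f^2\le K,\qquad\psi_f''(z)=\sigma_f^2+O(|z|). \tag{8}$$

**Lemma 3.** *For each measurable $h:\mathcal X\to[0,1]$ there is $t_h\in[c\epsilon,K\epsilon]$ such that, for $-1\le s\le1$,*

$$\operatorname{Re}\psi_h\big(t_h(1+\mathrm is)\big)-t_h\epsilon\le-\min\{\Lambda_h(\epsilon),\epsilon^2/v\}-cs^2\epsilon^2 .$$

*If $\sigma_h^2\ge v/8$, then $\Lambda_h(\epsilon)=\epsilon^2/(2\sigma_h^2)+O(\epsilon^3)$. Otherwise $\Lambda_h(\epsilon)\ge3\epsilon^2/v$.*

*Proof.* Suppose $\sigma_h^2\ge v/8$. By (8), the equation $\psi_h'(t)=\epsilon$ has a solution $t_h=\epsilon/\sigma_h^2+O(\epsilon^2)$. By convexity, $\Lambda_h(\epsilon)=t_h\epsilon-\psi_h(t_h)$, which gives the expansion. On the vertical segment in question, $\operatorname{Re}\psi_h''\ge v/16$. Since $\psi_h'(t_h)$ is real, Taylor's formula gives

$$\operatorname{Re}\psi_h(t_h(1+\mathrm is))\le\psi_h(t_h)-vs^2t_h^2/32 .$$

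If $\sigma_h^2<v/8$, take $t_h=8\epsilon/v$. By (8), $\operatorname{Re}\psi_h(t_h(1+\mathrm is))\le4\epsilon^2/v+O(\epsilon^3)\le5\epsilon^2/v$. The left side in the statement is then at most $-3\epsilon^2/v$, and both claims follow. □

Applied to $f$ and $1-f$, this lemma proves the last sentence of Theorem 2.

### 6.3 The capacity term

Fix $\Lambda_*=\min\{\Lambda,\epsilon^2/v\}$, computed for the whole family. It suffices to treat upper deviations, since $1-\Gamma$ also satisfies (1). By monotone convergence, we may then replace $\Gamma$ by a finite subfamily.

Put $N=\lfloor n/(2m)\rfloor$, $n_1=Nm$ and $d(f,f')=x\,\bar\mu|f-f'|$. Let $\mathcal H\subset\Gamma$ be a maximal subfamily whose $d$-distances all exceed $V$. By (1), $|\mathcal H|\le(Kx/V)^V$. For $h\in\mathcal H$ and $f\in\Gamma$, define

$$\tilde g_{h,f}=t_h\bar h+8t_h(\bar f-\bar h),\qquad g_{h,f}=\tilde g_{h,f}-\Psi(\tilde g_{h,f}).$$

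These functions have norm at most $K\epsilon$. By (6) and $\bar\mu\ge c\mu$, there is a constant $A=A(m,\alpha,b,v)>0$ such that

$$n_1\big|\Psi(\tilde g_{h,f})-\psi_h(t_h)\big|\le A\,d(f,h), \tag{9}$$

$$|g_{h,f}-g_{h,f'}|\le K\epsilon\big(|f-f'|+\bar\mu|f-f'|\big). \tag{10}$$

We distribute each $f$ over $\mathcal H$ with the weights

$$w_h(f)=\frac{e^{-Ad(f,h)}}{\sum_{h'\in\mathcal H}e^{-Ad(f,h')}} .$$

By maximality of $\mathcal H$ and the triangle inequality,

$$\sum_hw_h(f)=1,\qquad w_h(f)\le e^{AV-Ad(f,h)},\qquad w_h(f)\le e^{2Ad(f,f')}w_h(f'). \tag{11}$$

**Lemma 4.** *Let $Z_h=\max_{f}w_h(f)\exp\sum_{i=1}^{n_1}g_{h,f}(X_i)$. For every $y\in\mathcal X$,*

$$\sum_{h\in\mathcal H}\mathbf E_y\big[Z_h\,U(X_{n_1})\big]\le(Kx/V)^V\,U(y).$$

*Proof.* Fix $h$, and write $W_f$ for the excursion weight of $g_{h,f}$. It is positive, $\pi(W_f)=1$ and $W_f\le e^{aL}$.

*Step 1: independent excursions.* The sequence $M_j=\max_fw_h(f)\prod_{i=1}^jW_f(\xi_i)$ is a nonnegative submartingale. For fixed $k\le n$, the events $\{T_j-T_0=k\}$, $0\le j\le k$, are disjoint, and the $j$-th depends only on $\xi_1,\dots,\xi_j$. Hence

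$$\sum_j\mathbf E[M_j;\,T_j-T_0=k]\le\mathbf EM_n .$$

Insert (4) into $Z_h$ and move the maximum inside the conditional expectation. Decompose as in (7), and bound the first and last pieces by (5). With (3), this gives

$$\mathbf E_y[Z_hU(X_{n_1})]\le\Big(e^{aN}R^NU(y)+\sum_{i,l}e^{ai}\Pr\nolimits_y\{L=i\}\,e^{al}\nu R^lU\Big)\mathbf EM_n\le KU(y)\,\mathbf EM_n .$$

It remains to show that $\sum_h\mathbf EM_n\le(Kx/V)^V$.

*Step 2: a common Poisson process.* Let $\tau$ be an independent Poisson variable of mean $n$. Since $\Pr\{\tau\ge n\}\ge c$, we have $\mathbf EM_n\le K\,\mathbf EM_\tau$.

The configuration $\xi_1,\dots,\xi_\tau$ is a Poisson process of intensity $n\pi$. The product $\prod_{i\le\tau}W_f(\xi_i)$ is the relative density of the Poisson law $\mathsf P_f$ of intensity $nW_f\pi$. Let $\hat f$ be a maximizer in $M_\tau$, chosen as a function of the configuration. Then

$$\mathbf EM_\tau=\sum_fw_h(f)\,\mathsf P_f\{\hat f=f\}.$$

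Let $\Pi$ be a Poisson process of intensity $2ne^{aL}\pi$. It is finite by (3), and its law depends on neither $h$ nor $f$. Keep each $\xi\in\Pi$ independently with probability

$$p_f(\xi)=\tfrac12e^{-aL(\xi)}W_f(\xi)\le\tfrac12 .$$

The retained configuration has law $\mathsf P_f$. Given $\Pi$, the choice $\hat f$ is a function of the pattern $\eta\in\{0,1\}^\Pi$ of retained points. Therefore

$$\mathbf EM_\tau\le\mathbf E\sum_{\eta}\max_fw_h(f)\prod_{\xi\in\Pi}p_f(\xi)^{\eta_\xi}(1-p_f(\xi))^{1-\eta_\xi}.$$

Let $\Pi_0$ consist of the points with $L(\xi)^2\le n/V$, and let $\Pi_1$ be the rest. Bound the factors indexed by $\Pi_1$ by one. Writing $\mathsf p_f$ for the product law on $\{0,1\}^{\Pi_0}$, we obtain

$$\mathbf EM_\tau\le\mathbf E\big[2^{|\Pi_1|}\Sigma_h\big],\qquad\Sigma_h=\sum_{\eta\in\{0,1\}^{\Pi_0}}\max_fw_h(f)\,\mathsf p_f(\eta). \tag{12}$$

*Step 3: chaining, given $\Pi$.* Let $\lambda_\xi$ be $L(\xi)\bar\mu$ plus the Dirac masses at the points of $\xi$. Its mass is at most $KL(\xi)$. Put $\theta_f=\log(p_f/(1-p_f))$. By (5), (10) and $p_f\le\frac12$,

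$$|\theta_f(\xi)-\theta_{f'}(\xi)|\le2|\log W_f(\xi)-\log W_{f'}(\xi)|\le K\epsilon\,\lambda_\xi|f-f'|.$$

Let $\rho$ be the $L^1$-distance for the measure $x\bar\mu+\epsilon^2\sum_{\Pi_0}L(\xi)\lambda_\xi$. It does not depend on $h$, and

$$d\le\rho,\qquad\sum_{\xi\in\Pi_0}|\theta_f(\xi)-\theta_{f'}(\xi)|^2\le K\rho(f,f'). \tag{13}$$

This measure has mass between $x$ and $KxY$, where $Y=1+n^{-1}\sum_{\Pi_0}L(\xi)^2$. For $j\ge0$, let $\mathcal N_j$ be a maximal subfamily whose $\rho$-distances exceed $V4^{-j}$, chosen independently of $h$. By (1),

$$|\mathcal N_j|\le(K4^jxY/V)^V.$$

For $j\ge1$, give each $f\in\mathcal N_j$ a parent $f^-\in\mathcal N_{j-1}$ within distance $V4^{1-j}$.

Put $q_f(\eta)=w_h(f)\mathsf p_f(\eta)$, and let $B$ be a large constant. Call $f\in\mathcal N_j$ *marked* at $\eta$ if $j=0$, or if

$$\log\big(q_f(\eta)/q_{f^-}(\eta)\big)>BV(2/3)^j .$$

The left side is affine in $\eta$, with coefficients $\theta_f-\theta_{f^-}$. The relative entropy of $\mathsf p_f$ to $\mathsf p_{f^-}$ is at most $\frac18\sum|\theta_f-\theta_{f^-}|^2$. So by (11) and (13), the left side has mean at most $KV4^{-j}$ under $\mathsf p_f$. For $B$ large, Hoeffding's inequality and (13) give

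$$\mathsf p_f\{\eta:f\text{ is marked}\}\le\exp\big(-cB^2V(16/9)^j\big)\le8^{-jV}\qquad(j\ge1).$$

Since $\Gamma$ is finite, each $f$ is at distance zero from a point of some $\mathcal N_j$, and that point has the same $q$. Follow its ancestors until the first marked one, $f^*$. Since $\sum_{j\ge1}(2/3)^j=2$, we have $q_f(\eta)\le e^{2BV}q_{f^*}(\eta)$. Bounding the maximum by a sum over marked points gives

$$\Sigma_h\le e^{2BV}\sum_{j\ge0}8^{-jV}\sum_{f\in\mathcal N_j}w_h(f).$$

Now sum over $h$ and use $\sum_hw_h(f)=1$:

$$\sum_h\Sigma_h\le e^{2BV}\sum_{j\ge0}8^{-jV}|\mathcal N_j|\le(KxY/V)^V .$$

*Step 4: averaging over $\Pi$.* We have $2^{|\Pi_1|}Y^V\le\prod_{\xi\in\Pi}\exp\min\{1,VL(\xi)^2/n\}$. Use the exponential formula for Poisson processes and $e^u-1\le2u$ on $[0,1]$. The expectation of this product is at most

$$\exp\big(4V\pi(L^2e^{aL})\big)\le e^{KV}.$$

With (12), this proves the lemma. □

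### 6.4 End of the proof

Let $S_f^1$ and $S_f^2$ be the sums of $\bar f(X_i)$ over $0<i\le n_1$ and $n_1<i\le2n_1$, and let $S_f=S_f^1+S_f^2$. Let $E$ be the event that $\mu_n(f)-\mu(f)>\epsilon$ for some $f\in\Gamma$. For $h\in\mathcal H$ and $j=1,2$, put

$$\varphi_h=t_h(S_h-n\epsilon+2m),\qquad F_h^j=\max_fw_h(f)\,e^{8t_h(S_f^j-S_h^j)-Ad(f,h)} .$$

On $E$, choose $f$ with $S_f>n\epsilon-2m$, and set $\Delta_h=t_h(S_f-S_h)$. Then $\varphi_h+\Delta_h>0$ for every $h$, so

$$1\le e^{\varphi_h-|\varphi_h|}\max\{1,e^{2\Delta_h}\}.$$

By (11),

$$w_h(f)e^{2\Delta_h}\le\big(e^{AV}\cdot w_h(f)e^{4\Delta_h-Ad(f,h)}\big)^{1/2}\le e^{AV}+F_h^1+F_h^2 .$$

The last step uses $\sqrt{uu'}\le u+u'$ twice. The right side also exceeds $w_h(f)$. Summing with the weights $w_h(f)$, we obtain

$$\mathbb 1_E\le\sum_{h\in\mathcal H}e^{\varphi_h-|\varphi_h|}\big(e^{AV}+F_h^1+F_h^2\big). \tag{14}$$

For real $\varphi$,

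$$\int_{-1}^1(1-|s|)^2e^{\mathrm is\varphi}\,ds=\frac{4(\varphi-\sin\varphi)}{\varphi^3}\ge c\,e^{-|\varphi|}.$$

Insert this in (14) and take expectations. With $z=t_h(1+\mathrm is)$,

$$\Pr(E)\le K\sum_he^{-nt_h\epsilon}\int_{-1}^1\Big|\mathbf E\big[e^{zS_h}(e^{AV}+F_h^1+F_h^2)\big]\Big|\,ds. \tag{15}$$

By (9), $e^{t_hS_h^1}F_h^1\le e^{n_1\psi_h(t_h)}Z_h$. The same inequality, shifted in time, holds on the second half. Put

$$\gamma_h(s)=\exp\big(n_1\psi_h(t_h)+n_1\operatorname{Re}\psi_h(z)\big),$$

and let $\nu_0$ be the law of $X_0$. Use the Markov property at time $n_1$. On the half that carries $F_h^j$, take absolute values. On the other half, apply Lemma 2 with $g=z\bar h$. This gives

$$\big|\mathbf E[e^{zS_h}F_h^1]\big|\le K\gamma_h(s)\,\mathbf E[Z_hU(X_{n_1})],\qquad\big|\mathbf E[e^{zS_h}F_h^2]\big|\le\gamma_h(s)\int\mathbf E_y[Z_h]\ \nu_0\kappa(dy).$$

Applying Lemma 2 on both halves, with $z\bar h$ and then $t_h\bar h$, gives $|\mathbf Ee^{zS_h}|\le K\gamma_h(s)$.

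By Lemma 3 and $|2n_1-n|\le2m$, uniformly in $h$,

$$e^{-nt_h\epsilon}\int_{-1}^1\gamma_h(s)\,ds\le Ke^{-n\Lambda_*}\int_{-1}^1e^{-cxs^2}ds\le Kx^{-1/2}e^{-n\Lambda_*}.$$

The other factors do not depend on $s$. We sum them over $h$ by Lemma 4, using $U\ge1$, $\nu_0(U)\le b$ and $\nu_0\kappa U\le K$. Then (15) becomes

$$\Pr(E)\le Kx^{-1/2}e^{-n\Lambda_*}\big(e^{AV}|\mathcal H|+(Kx/V)^V\big).$$

Since $|\mathcal H|\le(Kx/V)^V$ and $V\ge1$, enlarging $K$ gives (2). □

## 7 Appendix - Two facts on geometrically ergodic chains

**Geometric ergodicity implies (G).** We use the standard weighted definition [12, Chap. 16]. There are $U:\mathcal X\to[1,\infty)$ with $\mu(U)<\infty$, and constants $C$ and $\varrho<1$, such that

$$|P^k\phi(y)-\mu(\phi)|\le C\varrho^kU(y)\qquad\text{whenever }|\phi|\le U.$$

Assume $\mathbf EU(X_0)<\infty$, and put $D=\{U\le4\mu(U)\}$. For all large $m$,

$$P^mU\le\tfrac14U+\mu(U)\le\tfrac12U+\mu(U)\mathbb 1_D .$$

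The chain is $\mu$-irreducible, so it has a small set [12, Theorem 5.2.2]. That is, there are a set $D_1$ with $\mu(D_1)>0$, an integer $k_1$ and a nonzero measure $\nu_1$ such that $P^{k_1}(y,\cdot)\ge\nu_1$ on $D_1$.

For large $k$, we have $P^k(y,D_1)\ge\mu(D_1)/2$ on $D$, and $\nu_1P^k(D)>0$. Then (G) holds with $m=2k+k_1$, with $\nu$ the normalized restriction of $\nu_1P^k$ to $D$, and with suitable $\alpha$ and $b$.

**A renewal estimate.** The next lemma is a perturbed form of Kendall's renewal theorem (see [3]).

**Lemma 5.** *Let $g$ be complex, with $\|g\|\le c$ and $\pi(W_g)=1$. Define $u$ by $\sum_ku(k)z^k=1/(1-\pi(W_gz^L))$. Then $|u(k)|\le K$, and $u(k)$ converges to a nonzero limit.*

*Proof.* We have $1-\pi(W_gz^L)=(1-z)G_g(z)$, where $G_g(z)=\sum_{k\ge0}\pi(W_g;L>k)z^k$. By (3) and (5), on the disc $|z|\le e^{a/2}$,

$$|G_0'|\le K,\qquad|G_g-G_0|\le K\|g\|.$$

Let $|z|\le1$. Since $\pi(L=1)=\alpha$,

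$$\operatorname{Re}(1-\pi(z^L))\ge\alpha\operatorname{Re}(1-z)\ge\alpha|1-z|^2/2 .$$

Thus $|G_0(z)|\ge\alpha|1-z|/2$. Also $|G_0(z)|\ge1-K|1-z|$, because $G_0(1)=\pi(L)\ge1$. Hence $|G_0|\ge c$ on the unit disc.

For small $\|g\|$, the function $1/G_g$ is therefore holomorphic and bounded by $K$ on a disc of radius $1+c$. Its Taylor coefficients decay geometrically. Their partial sums are the $u(k)$, which are thus bounded and tend to $1/G_g(1)$. □
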